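# The feasible active set method of Hungerländer and Rendl can take $n^{n-o(n)}$ linear solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible active set method of Hungerländer and Rendl minimizes a strictly convex quadratic function of $n$ variables under simple bounds. Whenever a trial step fails to decrease the objective, it calls itself on a subproblem. We determine its worst-case number of linear solves in exact arithmetic, up to a factor $1+o(1)$ in the exponent. For every admissible choice of subproblems, $O((3/2)^n n!)$ solves suffice. Suppose that the subproblems are chosen, started and solved to optimality as its authors propose. Then for all large $n$ there are problems with condition number below $70$ that need at least $(c_0n/\ln^2 n)^n$ solves from the full or the empty active set, where $c_0>0$ is a constant. The method can therefore be superexponentially slower than the enumeration of all $2^n$ active sets.

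**Key words.** active set methods; quadratic programming; simple bounds; worst-case complexity; lower bounds

## 1 Introduction

Let $Q$ be a symmetric positive definite matrix of order $n$ and let $b,q\in\mathbb R^n$. We study the problem

$$\min\ J(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\le b. \tag{1}$$

Once the bounds that are active at the optimum are known, one linear system gives the solution. Hence $2^n$ linear solves always suffice, and active set methods try to get by with far fewer.

The method of Kunisch and Rendl [8] exchanges all indices with a wrong primal or dual sign at once. It is fast in practice, but it can cycle [1]. Hungerländer and Rendl [6] obtain convergence for every positive definite $Q$ by restoring primal feasibility after each exchange, and by solving a smaller problem recursively if the objective has not decreased. The depth of this recursion is at most $4$ in their experiments. They point out that they have no polynomial bound on the running time [6, Remark 6]. Gu and Gao [5] later observed more than $1000$ solves on dense ill-conditioned problems.

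Exponential examples are known for several related methods. Following Klee and Minty [7], Murty [10] gave such examples for complementary pivoting, and Fathi [4] did so with symmetric positive definite matrices. De Loera, Haddock and Rademacher [2] treated Wolfe's minimum-norm-point method. Disser and Mosis [3] recently covered Wolfe's original insertion rule and the Lawson–Hanson algorithm. In all these runs no basis or active set occurs twice as an iterate, so the number of iterations never exceeds that of enumeration. The closest result to ours is due to Morris [9]. He showed that a *randomized* principal pivoting rule can need $((n-1)/2)!$ expected steps on a linear complementarity problem with a *nonsymmetric* P-matrix. We know of no published superexponential lower bound for a deterministic, finitely convergent active set method for (1).

Our purpose is to show that the method of [6] has such a lower bound, and that nothing essentially worse can happen. Let $W(n)$ be its worst-case number of solves in exact arithmetic, under the rule for subproblems proposed in [6]. We prove that for some $c_0>0$ and all large $n$,

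$$\Big(\frac{c_0\,n}{\ln^2n}\Big)^{n}\ \le\ W(n)\ \le\ n^n .$$

In particular, $\ln W(n)=n\ln n-O(n\ln\ln n)$. The lower bound holds with $\operatorname{cond}(Q)<70$, and the recursion reaches depth $n-o(n)$. So the finite termination theorem of [6] cannot be improved to any bound of the form $C^n$, even for well-conditioned problems.

The objective decreases within each call, but a subproblem may be started at a much worse point than the iterate of its caller. In our examples this undoes the progress of the caller, apart from the variables that have been fixed. The method then fixes almost all variables, one at a time, in $n^{n-o(n)}$ different orders.

Section 2 recalls the algorithm, and Section 3 gives the upper bound. The examples are built in Section 4 and analysed in Section 5, which ends with the main theorem. Section 6 discusses variants, and the Appendix treats box constraints.

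**Notation:** The index set is $\mathcal N$, with $|\mathcal N|=n$. Components of a vector are written $x_i$ or $x(i)$. Subvectors and principal submatrices are written $x_{\mathcal A}$ and $Q_{\mathcal A}$. The all-ones vector is $\mathbf 1$, the $j$-th unit vector is $e_j$, and $\|\cdot\|$ is the Euclidean or spectral norm. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. The symbol $\tilde O$ hides a constant times a fixed power of $\ln n$. All implied constants are absolute.

## 2 The algorithm from [6]

For $\mathcal A\subseteq\mathcal N$, the system

$$Qx+q+\alpha=0,\qquad x_{\mathcal A}=b_{\mathcal A},\qquad \alpha_{\mathcal N\setminus\mathcal A}=0 \tag{2}$$

has a unique solution. Computing it counts as one **solve**. We call $\alpha$ the multipliers of $\mathcal A$ and $z=b-x$ its slacks, and we put $J(\mathcal A)=J(x)$. Since $x$ minimizes $J$ subject to $x_{\mathcal A}=b_{\mathcal A}$, the value $J(\mathcal A)$ is nondecreasing in $\mathcal A$.

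The set $\mathcal A$ is primal feasible if $z\ge0$. The feasibility loop of [6] adds all indices with $z_i\le0$ to the set, and repeats this as long as the set is not primal feasible. We denote its result by $\operatorname{cl}(\mathcal A)$.

A subproblem has a set $\mathcal F$ of variables fixed at their bounds. Instead of eliminating them, we keep them in every active set and ignore their multipliers. This gives the form of the method in Table 1, which we call the HR-Algorithm. The initial call has $\mathcal F=\emptyset$, and the recommended starting set is $\mathcal S=\mathcal N$.

> **HR$(\mathcal F,\mathcal S)$**
>
> Set $\mathcal A\leftarrow\operatorname{cl}(\mathcal F\cup\mathcal S)$. While the multipliers $\alpha$ of $\mathcal A$ have a negative entry in $\mathcal A\setminus\mathcal F$, compute
> $$\mathcal B_s=\{i\in\mathcal A\setminus\mathcal F:\alpha_i\ge0\},\qquad \mathcal B=\operatorname{cl}(\mathcal F\cup\mathcal B_s),$$
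> and carry out one of the following cases.
>
> **Case 1:** $J(\mathcal B)<J(\mathcal A)$. Set $\mathcal A\leftarrow\mathcal B$.
>
> **Case 2:** $J(\mathcal B)\ge J(\mathcal A)$ and $|\mathcal A\setminus\mathcal F|=1$. Delete the bound in $\mathcal A\setminus\mathcal F$, solve the resulting problem recursively, and return its answer.
>
> **Case 3:** $J(\mathcal B)\ge J(\mathcal A)$ and $|\mathcal A\setminus\mathcal F|>1$. Choose a nonempty $\mathcal A_0\subseteq\mathcal A\setminus\mathcal F$ that omits some $i\in\mathcal A\setminus\mathcal F$ with $\alpha_i<0$, and choose a starting set $\mathcal S'$. Set $\mathcal A\leftarrow\mathrm{HR}(\mathcal F\cup\mathcal A_0,\mathcal S')$.
>
> When the loop ends, return $\mathcal A$.

*Table 1: The HR-Algorithm.*

The successive sets $\mathcal A$ of a call are its **iterates**. Their objective values decrease strictly, and every call ends with an optimal active set of its subproblem [6, Lemma 8 and Theorem 9].

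If $\mathcal B_s\neq\emptyset$ in Case 3, the choice made in [6, Section 4 and Remark 3] is

$$\mathcal A_0=\mathcal B_s,\qquad \mathcal S'=\{i\in\mathcal B\setminus(\mathcal F\cup\mathcal B_s):\beta_i\ge0\}, \tag{3}$$

where $\beta$ denotes the multipliers of $\mathcal B$. Our lower bound uses (3). It does not depend on the choices made in Case 2 or when $\mathcal B_s=\emptyset$.

## 3 An upper bound for the recursion

A single call cannot generate the same subproblem twice. This is enough to bound the total work.

**Theorem 1.** *For all starting sets and all admissible choices in Table 1, the HR-Algorithm needs $O((3/2)^n n!)$ solves. This is less than $n^n$ for large $n$.*

*Proof.* Let $T(n)$ be the largest number of solves of a call, including its recursive calls, when $n$ bounds are neither fixed nor deleted. The call has at most $2^n$ iterates. A feasibility loop takes at most $n+1$ solves, and we allow one more after each return. So the call itself performs at most $(n+2)2^n$ solves.

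Case 2 occurs at most once. In Case 3 the current point is feasible for the subproblem given by $\mathcal A_0$, but a negative multiplier shows that it is not optimal there. Its value therefore exceeds the optimal value of that subproblem. No later iterate has this property, so the same $\mathcal A_0$ is not chosen again. Hence

$$T(n)\le (n+2)2^n+T(n-1)+\sum_{i=1}^n\binom ni T(n-i).$$

For $a_n=T(n)/((3/2)^nn!)$ this gives

$$a_n\le\frac{(n+2)(4/3)^n}{n!}+\Big(\frac2{3n}+e^{2/3}-1\Big)\max_{i<n}a_i .$$

The first term is bounded, and the bracket is below $0.99$ for $n\ge20$. Thus $(a_n)$ is bounded. The last claim follows from Stirling's formula. □

## 4 A family of well-conditioned problems

We take $q=0$ and specify $G=Q^{-1}$. System (2) then becomes

$$z=b+G\alpha,\qquad z_{\mathcal A}=0,\qquad\alpha_{\mathcal N\setminus\mathcal A}=0, \tag{4}$$

with $J(\mathcal A)=\frac12\alpha^\top G\alpha$.

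We first describe the idea. There are $k$ blocks on rapidly decreasing scales, a device familiar from [7]. Each block contains a chain of $g$ *selectors*, which are the variables that get fixed. It also has two *relays*, two *pushers* and two *memories*, one for each parity of the number of fixed selectors.

A call visits the blocks in order. In block $j$, a relay activates a pusher, and the pusher activates the next selector. At that moment all other active indices outside $\mathcal F$ have negative multipliers. Releasing them sets off an *amplifier*, which spoils the trial step. The algorithm therefore recurses with one more selector fixed, and the new call starts again at block $1$. When it returns, a memory of block $j$ has changed, and this activates a relay of block $j+1$.

Throughout, $n$ is sufficiently large. Put

$$\varepsilon=\frac1n,\qquad g=\lceil\ln^2n\rceil,\qquad k=\Big\lfloor\frac n{g+110\ln n}\Big\rfloor,\qquad \sigma_j=\varepsilon^{6(j-1)},\qquad\delta=\varepsilon^{6k+6}.$$

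Let $d$ be the least integer with $(4/5)^{d-1}\le\delta^2$, and let $\omega_l=\frac1{40}(4/5)^{d-l}$ for $1\le l\le d$. Thus $\omega_d=1/40$ and $\omega_1\le\delta^2/40$.

For $1\le j\le k$, block $j$ has selectors $s_{j,1},\dots,s_{j,g}$. For $\pi\in\{0,1\}$ it has a relay $r_j^\pi$, a pusher $p_j^\pi$ and a memory $c_j^\pi$. The amplifier has the indices $\mathcal U=\{u_1,\dots,u_d\}$ and $\mathcal W=\{w_1,\dots,w_d\}$, and $\{u_l,w_l\}$ is its *stage* $l$.

Since $2d\le108(k+1)\ln n+4$, there are $k(g+6)+2d\le n-1$ indices so far. We call the problem on these indices the **core problem**. The remaining indices are added in the proof of Theorem 10.

We define a symmetric matrix $H$ and a vector $h$. On the amplifier let $H=MM^\top$, where $M$ maps $(t,y)\in\mathbb R^d\times\mathbb R^d$ to the vector with components

$$t_l-\tfrac34y_{l-1}\ \text{ at }u_l,\qquad t_l-\tfrac34y_{l-1}-\tfrac12y_l\ \text{ at }w_l\qquad(y_0=0).$$

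All other diagonal entries of $H$ are $1$. The other off-diagonal entries are zero except for those in Table 2. Finally, **we subtract $\delta$ from every entry that joins a pusher to $u_1$, to $w_1$, or to a memory of any block**.

| pair of indices | entry of $H$ |
|---|---|
| $r_j^\pi,\ s_{j,i}$ | $(-1)^{i+\pi}\varepsilon^3$ |
| $c_j^\pi,\ s_{j,i}$ | $(-1)^{i+\pi}\varepsilon^3$ |
| $p_j^\pi,\ s_{j,i}$ with $i\not\equiv\pi$ | $\frac54\varepsilon$ |
| $r_j^\pi,\ p_j^\pi$ | $\varepsilon$ |
| $p_j^\pi,\ c_j^\pi$ | $-2g\varepsilon^4$ |
| $c_j^\pi,\ r_{j+1}^{\pi'}$ | $\varepsilon$ |
| $p_j^\pi,\ r_{j+1}^{\pi'}$ | $-2g\varepsilon^5$ |
| $w_d,\ r_1^\pi$ | $\varepsilon$ |

*Table 2: Couplings, for all $\pi,\pi'\in\{0,1\}$. Congruences are modulo $2$.*

The vector $h$ is given by

$$\begin{aligned}
h(s_{j,i})&=\varepsilon^3\sigma_j,& h(r_j^\pi)&=\big(\varepsilon+(\pi-\tfrac12)\varepsilon^6\big)\sigma_j,\\
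h(p_j^\pi)&=(1-\varepsilon)\varepsilon^2\sigma_j,& h(c_j^\pi)&=\pi\varepsilon^6\sigma_j-\omega_1,\\
h(u_1)&=-11\omega_1,& h(w_1)&=-\omega_1,\\
h(u_l)&=\omega_l,& h(w_l)&=11\omega_l\qquad(l\ge2).
\end{aligned}$$

Let $L$ be the identity matrix with additional entries $\frac12$ in the positions $(s_{j,i},s_{j,i-1})$ for $i\ge2$. The core problem is

$$G=LHL^\top,\qquad b=Lh,\qquad q=0 .$$

**Lemma 2.** *The eigenvalues of $H$ and of $G$ lie in $[\frac2{33}-o(1),\frac{33}8+o(1)]$. Moreover, $\|h\|$ and $\|b\|$ are $O(1)$.*

*Proof.* The four $d\times d$ blocks of $M$ have norms at most $1,\frac34,1,\frac54$. Summing their squares gives $\|M\|^2\le\frac{33}8$. If $M(t,y)=(f,f')$, then $y=2(f-f')$ and $t_l=f_l+\frac34y_{l-1}$. So the blocks of $M^{-1}$ have norms at most $\frac52,\frac32,2,2$, and $\|M^{-1}\|^2\le\frac{33}2$.

The matrix $H-\operatorname{diag}(I,MM^\top)$ is symmetric with absolute row sums $\tilde O(\varepsilon)$, so its norm is $\tilde O(\varepsilon)$. The matrix $L$ acts only on the selectors, and its singular values lie in $[\frac12,\frac32]$. This proves both eigenvalue bounds. The bounds on $h$ and $b$ follow from the geometric decay of the scales. □

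The factor $L$ can be removed from the calculations for all sets that we need.

**Lemma 3.** *Suppose that the selectors in $\mathcal A$ form an initial segment of each chain. Let $\lambda,\tilde z$ solve*

$$\tilde z=h+H\lambda,\qquad\tilde z_{\mathcal A}=0,\qquad\lambda_{\mathcal N\setminus\mathcal A}=0. \tag{5}$$

*Then $\|\lambda\|=O(1)$, $z=L\tilde z$ and $\lambda=L^\top\alpha$. In particular, $z=\tilde z$ and $\alpha=\lambda$ outside the selectors, and $\alpha=\lambda$ at the last active selector of each chain.*

*Proof.* The bound follows from $\lambda_{\mathcal A}=-H_{\mathcal A}^{-1}h_{\mathcal A}$ and Lemma 2. Put $z=L\tilde z$ and $\alpha=L^{-\top}\lambda$. Then $z=b+G\alpha$, and with $\tilde z(s_{j,0})=0$ we have

$$z(s_{j,i})=\tilde z(s_{j,i})+\tfrac12\tilde z(s_{j,i-1}),\qquad \alpha(s_{j,i})=\sum_{l\ge i}(-\tfrac12)^{l-i}\lambda(s_{j,l}). \tag{6}$$

Hence $z$ vanishes on $\mathcal A$ and $\alpha$ vanishes outside $\mathcal A$, so (4) holds. □

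## 5 The run of the algorithm

### 5.1 Slacks and multipliers

Fix $m\in\{0,\dots,g\}^k$ and let

$$\mathcal F=\mathcal F(m)=\{s_{j,i}:i\le m_j\},\qquad\pi_j=m_j\bmod2 .$$

We write $r_j,p_j,c_j$ for the indices with superscript $\pi_j$, and $\bar r_j,\bar p_j,\bar c_j$ for the other three. Put $\mathcal C=\{c_1,\dots,c_k\}$. If $m_j<g$, let $s_j=s_{j,m_j+1}$ be the next selector of block $j$.

Call $\mathcal A$ **regular** if it has the following two properties.

- Its selectors in each block $j$ are $s_{j,1},\dots,s_{j,\mu_j}$, where $\chi_j:=\mu_j-m_j\in\{0,1\}$.
- For some $j$, all its relays and pushers lie in $\{r_j,p_j\}$.

In block $j$ we measure $\lambda$ and $\tilde z$ in the following units:

$$\varepsilon\sigma_j\ \text{(relays)},\qquad\varepsilon^2\sigma_j\ \text{(pushers)},\qquad\varepsilon^3\sigma_j\ \text{(selectors)},\qquad\varepsilon^6\sigma_j=\sigma_{j+1}\ \text{(memories)}.$$

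For a regular set, let $\rho_j,\varphi_j,\gamma_j,\bar\gamma_j$ be the scaled multipliers of $r_j,p_j,c_j,\bar c_j$, with $\varphi_0=\rho_{k+1}=0$. Let $\langle v\rangle$ be the scaled slack of an index $v$. Let $\Phi$ be the *unscaled* multiplier of the active pusher, or $0$ if there is none. Define

$$\tau_1=\lambda(w_d),\qquad\tau_j=\gamma_{j-1}+\bar\gamma_{j-1}\quad(j\ge2),\qquad\eta_j=\frac{\omega_1+\delta\Phi}{\sigma_{j+1}}.$$

By Lemma 3, $\tau_1=O(1)$ and $\eta_j=O(\varepsilon^6)$. Let $\nu_j$ count the $i$ with $1\le i\le\mu_j$ and $i\not\equiv\pi_j$. With $\xi_j=\varepsilon\rho_j+\varepsilon^6(\gamma_j-\bar\gamma_j)$, put

$$\zeta_{j,i}=1+\tfrac54[i\not\equiv\pi_j]\varphi_j+(-1)^{i+\pi_j}\xi_j,\qquad
\theta_j=\chi_j+\tfrac54\nu_j\varphi_j-\mu_j\xi_j. \tag{7}$$

**Lemma 4.** *Let $\mathcal A$ be regular. In scaled units, an active selector has $\lambda(s_{j,i})=-\zeta_{j,i}$, and an inactive one has $\tilde z(s_{j,i})=\zeta_{j,i}$. All of $\rho_j,\varphi_j,\gamma_j,\bar\gamma_j$ are $\tilde O(1)$, and*

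$$\langle c_j\rangle=\gamma_j+\theta_j-2g\varphi_j+\varepsilon^2\rho_{j+1}-\eta_j, \tag{8a}$$

$$\langle\bar c_j\rangle=\bar\gamma_j+1-\theta_j+\varepsilon^2\rho_{j+1}-\eta_j, \tag{8b}$$

$$\langle r_j\rangle=\rho_j+1+\tau_j+\varepsilon^5(\theta_j-\tfrac12)+\varepsilon^2\varphi_j-2g\varphi_{j-1}, \tag{8c}$$

$$\langle\bar r_j\rangle=1+\tau_j-\varepsilon^5(\theta_j-\tfrac12)-2g\varphi_{j-1}, \tag{8d}$$

$$\langle p_j\rangle=\varphi_j+1-\varepsilon+\rho_j+\tilde O(\varepsilon^2),\qquad\langle\bar p_j\rangle=1-\varepsilon+\tilde O(\varepsilon^2). \tag{8e}$$

*Proof.* Divide each row of $\tilde z=h+H\lambda$ by its unit. The row of $s_{j,i}$ says that its scaled slack is its scaled multiplier plus $\zeta_{j,i}$. This proves the first claim. Since $\sum_{i\le\mu_j}(-1)^{i+\pi_j}=\pi_j-\chi_j$, we have

$$\pi_j-\sum_{i\le\mu_j}(-1)^{i+\pi_j}\zeta_{j,i}=\theta_j .$$

With this identity the rows of the memories and relays become (8a)–(8d).

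The row of a pusher consists of the explicit terms in (8e) and four further terms:

- $-\frac54\varepsilon^2$ times a sum of at most $g$ of the $\zeta_{j,i}$;
- $-2g\varepsilon^8$ times $\gamma_j$ or $\bar\gamma_j$;
- $-2g\varepsilon^{10}\rho_{j+1}$;
- the contribution of the entries $-\delta$, which is $O(\sqrt n\,\delta/(\varepsilon^2\sigma_k))=O(\varepsilon^9)$.

So (8e) follows once the scaled multipliers are known to be $\tilde O(1)$.

To show this, set the slacks of the active relay, pusher and memories to zero and substitute (7). Move $\tau_1$, the $\eta_i$ and the $\delta$-term of the pusher to the right-hand side. The resulting system for their scaled multipliers has right-hand side $O(1)$ in the maximum norm, and its matrix has the form $I+E_1+E_2$. Here $E_2$ has absolute row sums $\tilde O(\varepsilon)$. The matrix $E_1$ has at most five nonzero entries, each $O(g)$, which describe the dependencies

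$$(\gamma_{j-1},\bar\gamma_{j-1})\to\rho_j\to\varphi_j\to(\gamma_j,\bar\gamma_j)$$

for a single $j$. Thus $E_1^4=0$. It follows that $(I+E_1)^{-1}$, and then $(I+E_1+E_2)^{-1}$, has absolute row sums $\tilde O(1)$. □

We record two consequences of (6)–(8) for regular sets.

**(P1)** Suppose that $\chi_i=0$ and $\varphi_i=\tilde O(\varepsilon)$ for all $i$. Then every $\zeta$ is $1+\tilde O(\varepsilon)$, and all $\theta_i$ and $\gamma_i$ are $\tilde O(\varepsilon)$. Hence the following indices have positive slack whenever they are inactive:

- all selectors, all $\bar c_i$ and all $\bar p_i$;
- $p_i$, provided that $\rho_i=\tilde O(\varepsilon)$;
- $r_i$ and $\bar r_i$, provided that $\bar c_{i-1}$ (or $w_d$, if $i=1$) is inactive.

**(P2)** If $\chi_i=\rho_i=\varphi_i=\bar\gamma_i=\rho_{i+1}=0$, then
$$\langle c_i\rangle=(1-m_i\varepsilon^6)\gamma_i-\eta_i .$$
So an inactive $c_i$ has unscaled slack $-(\omega_1+\delta\Phi)$. An active $c_i$ has unscaled multiplier $(\omega_1+\delta\Phi)/(1-m_i\varepsilon^6)=O(\delta)$.

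The amplifier can be solved explicitly.

**Lemma 5.** *Let $\mathcal A$ be regular.*

*(a) Suppose that $\Phi=\rho_1=0$ and that the active amplifier indices are the stages $1,\dots,l$, where $0\le l<d$. Then both slacks of stage $l+1$ are negative, and those of all later stages are positive.*

*(b) Suppose that $\Phi=0$ and that the whole amplifier is active. Then $\lambda>0$ on $\mathcal U$, $\lambda<0$ on $\mathcal W$, and $\lambda(w_d)=-1-4\varepsilon^2\rho_1$.*

*(c) Suppose that the active amplifier indices are $\{u_1\}$ or $\mathcal U$. Then $\lambda(u_1)=11\omega_1+\delta\Phi$, and $\lambda(u_l)=-\frac{16}{25}\omega_l$ for active $u_l$ with $l\ge2$. All inactive amplifier indices have positive slack.*

*Proof.* Apply $M^\top$ to the amplifier part of $\lambda$. This gives
$$t_l=\lambda(u_l)+\lambda(w_l),\qquad y_l=-\tfrac12\lambda(w_l)-\tfrac34t_{l+1}\qquad(t_{d+1}=0).$$
The slacks are

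$$\begin{aligned}
z(u_l)&=h(u_l)+t_l-\tfrac34y_{l-1}-[l=1]\,\delta\Phi,\\
z(w_l)&=z(u_l)+10\omega_l-\tfrac12y_l+[l=d]\,\varepsilon^2\rho_1 .
\end{aligned}$$

In (a) and (b), each active stage $i$ has $y_i=20\omega_i+2[i=d]\varepsilon^2\rho_1$. Since $15\omega_{i-1}=12\omega_i$, it also has $t_i=11\omega_i$. Inactive stages have $t_i=y_i=0$. In (a), the slacks of stage $l+1$ are therefore $-11\omega_{l+1}$ and $-\omega_{l+1}$, and the later slacks equal the entries of $h$. In (b), the claims follow from $\lambda(w_i)=-2y_i-\frac32t_{i+1}$ and $\lambda(u_i)=t_i-\lambda(w_i)$.

In (c) we have $t_l=\lambda(u_l)$ and $y_l=-\frac34t_{l+1}$. The equations $z(u_l)=0$ give the stated multipliers, and an inactive $u_l$ has slack $\omega_l$. Finally $y_l\le\frac35\omega_l$, so $z(w_l)\ge9\omega_l+[l=d]\varepsilon^2\rho_1>0$. □

### 5.2 The iterates of one call

Put
$$\mathcal K_1=\mathcal U\cup\mathcal W,\quad\mathcal U_1=\mathcal U,\qquad\text{and}\qquad\mathcal K_j=\{u_1,\bar c_{j-1}\},\quad\mathcal U_j=\{u_1\}\quad(2\le j\le k).$$
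Table 3 lists six types of regular sets. In each of them $\mathcal D$ is an *arbitrary* subset of $\mathcal C$, so we need not follow these memories from step to step. The last two types require $m_j<g$.

| type | active set | negative slack | positive multipliers |
|---|---|---|---|
| $X_j^-$ | $\mathcal F\cup\mathcal D\cup\mathcal K_j$ | $r_j$ | not needed |
| $X_j$ | $\mathcal F\cup\mathcal D\cup\mathcal K_j\cup\{r_j\}$ | none | $\mathcal U_j\cup\{r_j\}$ |
| $Y_j^-$ | $\mathcal F\cup\mathcal D\cup\mathcal U_j\cup\{r_j\}$ | $p_j$ | not needed |
| $Y_j$ | $\mathcal F\cup\mathcal D\cup\mathcal U_j\cup\{r_j,p_j\}$ | none | $\{u_1,p_j\}$ |
| $Z_j^-$ | $\mathcal F\cup\mathcal D\cup\{u_1,p_j\}$ | $s_j$ | not needed |
| $Z_j$ | $\mathcal F\cup\mathcal D\cup\{u_1,p_j,s_j\}$ | none | $\{s_j\}$ |

*Table 3: Signs outside $\mathcal F\cup\mathcal C$.*

**Lemma 6.** *The signs in Table 3 are correct. Outside $\mathcal F\cup\mathcal C$, all other inactive indices have positive slack, and in the types $X_j,Y_j,Z_j$ all other active indices have negative multipliers. In type $Z_j$ the multipliers on $\mathcal D$ are negative as well.*

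*Proof.* **Types $X_j^-$ and $X_j$.** No pusher is active, so (P1) applies. For $j\ge2$, (7) gives $\theta_{j-1}=\tilde O(\varepsilon^6)$. By (8a) and (8b), both $\gamma_{j-1}$ and $\bar\gamma_{j-1}+1$ are then $\tilde O(\varepsilon^6+\varepsilon^2|\rho_j|)$. So $\bar c_{j-1}$ has a negative multiplier, and

$$\tau_j=-1+\tilde O(\varepsilon^6+\varepsilon^2|\rho_j|).$$

For $j=1$ the same estimate holds by Lemma 5(b). Since $\theta_j=\tilde O(\varepsilon)$, equations (8c) and (8d) become

$$\langle r_j\rangle=\rho_j-\tfrac12\varepsilon^5+\tilde O(\varepsilon^6+\varepsilon^2|\rho_j|),\qquad
\langle\bar r_j\rangle=\tfrac12\varepsilon^5+\tilde O(\varepsilon^6+\varepsilon^2|\rho_j|).$$

In $X_j^-$ we have $\rho_j=0$, so $\langle r_j\rangle<0$. In $X_j$ we have $\langle r_j\rangle=0$, so $\rho_j=\frac12\varepsilon^5+\tilde O(\varepsilon^6)>0$. In both types $\langle\bar r_j\rangle>0$. The remaining signs follow from (P1) and Lemma 5(b),(c).

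**Types $Y_j^-$ and $Y_j$.** Now $w_d$ and all $\bar c_i$ are inactive, so $\tau_1=0$. For $j\ge2$, (7) and (8a) give $\tau_j=\gamma_{j-1}=\tilde O(\varepsilon^2)$. From $\langle r_j\rangle=0$ and (8e) we get

$$\rho_j=-1+\tilde O(\varepsilon^2),\qquad\langle p_j\rangle=\varphi_j-\varepsilon+\tilde O(\varepsilon^2).$$

Thus $\langle p_j\rangle<0$ in $Y_j^-$, and $\varphi_j=\varepsilon+\tilde O(\varepsilon^2)>0$ in $Y_j$. In both types (P1) applies and $\Phi\ge0$. Together with Lemma 5(c), this gives the remaining signs.

**Types $Z_j^-$ and $Z_j$.** All $\rho_i$ and $\bar\gamma_i$ vanish, and $\langle p_j\rangle=0$ gives $\varphi_j=-1+\tilde O(\varepsilon)$. Therefore $\Phi=\varepsilon^2\sigma_j\varphi_j<-\delta$, and

$$\omega_1+\delta\Phi<11\omega_1+\delta\Phi<0 .$$

By Lemma 5(c), $u_1$ has a negative multiplier and the other amplifier indices have positive slack. By (P2), every active $c_i$ with $i\ne j$ has a negative multiplier, and $\gamma_i=O(\varepsilon^6)$.

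In block $j$, up to $\tilde O(\varepsilon)$, we have $\zeta_{j,i}=-\frac14$ for $i\not\equiv m_j$ and $\zeta_{j,i}=1$ otherwise. By Lemma 3, $s_j$ has negative slack in $Z_j^-$ and a positive multiplier in $Z_j$. By (6), every later selector of the block has scaled slack $1$, $\frac78$ or $\frac14$, up to $\tilde O(\varepsilon)$.

Next, $\theta_j=\chi_j-\frac54\nu_j+\tilde O(\varepsilon)$ and $\chi_j\le\nu_j\le(g+1)/2$. Hence $-g\le\theta_j\le o(1)$, and (8a), (8b) give

$$g-o(1)\le\langle c_j\rangle-\gamma_j\le2g+o(1),\qquad\langle\bar c_j\rangle\ge1-o(1).$$

So $c_j$ has a negative multiplier if it is active, and in any case $\gamma_j\ge-2g-o(1)$. If $j<k$, both relays of block $j+1$ therefore have scaled slack $1+\gamma_j+2g+o(1)\ge1-o(1)$.

All other relays, all inactive pushers and all $\bar c_i$ with $i\neq j$ have scaled slack $1+o(1)$. The inactive selectors of the other blocks have $\zeta=1+o(1)$, and hence positive slack. □

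Lemma 6 determines the feasibility loop up to the choice of $\mathcal D$. Started at a set of type $X_j^-$, $Y_j^-$ or $Z_j^-$, it adds the listed index in its first round, and otherwise it adds only elements of $\mathcal C$. It therefore ends at a set of type $X_j$, $Y_j$ or $Z_j$, respectively.

**Lemma 7.** *The only optimal active set of the subproblem with fixed set $\mathcal F(m)$ is*
$$\mathcal O(m)=\mathcal F\cup\mathcal C\cup\{u_1\}.$$
*Its multipliers are positive on $\mathcal C\cup\{u_1\}$, and $\alpha(s_{j,m_j})=-(1+o(1))\varepsilon^3\sigma_j$ whenever $m_j\ge1$. Moreover, $\operatorname{cl}(\mathcal F)$ is of type $X_1$.*

*Proof.* For $\mathcal O(m)$, (P1), (P2) and Lemma 5(c) show that all inactive indices have positive slack and that the multipliers on $\mathcal C\cup\{u_1\}$ are positive. So $\mathcal O(m)$ is optimal with strict complementarity. Since the optimal $x$ and $\alpha$ are unique, no other set is optimal. The value of $\alpha(s_{j,m_j})$ follows from (P1) and Lemmas 3 and 4.

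Now start the feasibility loop at $\mathcal F$. By (P1), (P2) and Lemma 5(a), its first round adds exactly $\mathcal C$ and stage $1$. Each further round adds exactly the next stage, until the amplifier is fully active. The set is then of type $X_1^-$, and the loop ends at type $X_1$. □

It remains to decide which trial steps are accepted. In the next lemma a type stands for any set of that type.

**Lemma 8.** *Let $m\in\{0,\dots,g-1\}^k$. Then*

$$J(X_j)>J(Y_j)>J(Z_j)\quad\text{and}\quad J\big(\operatorname{cl}(\mathcal F(m+e_j))\big)>J(Z_j)\qquad(1\le j\le k),$$

$$J(\mathcal O(m+e_j))>J(X_{j+1})\qquad(1\le j<k).$$

*Proof.* Let $\mathcal A\supseteq\mathcal F$ be as in Lemma 3. Let $\lambda$ and $\lambda^0$ solve (5) for $\mathcal A$ and $\mathcal F$, and put $a=\lambda_{\mathcal A\setminus\mathcal F}$. The point belonging to $\mathcal F$ minimizes $J$ over an affine space that contains the point belonging to $\mathcal A$. Hence

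$$J(\mathcal A)-J(\mathcal F)=\tfrac12(\lambda-\lambda^0)^\top H(\lambda-\lambda^0).$$

Since $H(\lambda-\lambda^0)$ vanishes on $\mathcal F$, this equals $\frac12a^\top Sa$, where $S$ is the Schur complement of $H_{\mathcal F}$ in $H_{\mathcal A}$. The eigenvalues of $S$ lie between the extreme eigenvalues of $H$. By Lemma 2,

$$\tfrac1{34}\|a\|^2\le J(\mathcal A)-J(\mathcal F)\le\tfrac{17}8\|a\|^2. \tag{9}$$

We read off $\|a\|$ from the proof of Lemma 6. By (P2), the memories $c_i$ with $i\notin\{j-1,j\}$ together contribute $O(\sqrt k\,\delta)=o(\varepsilon^2\sigma_k)$. Except in $X_1$, the index $u_1$ contributes $O(\delta)$. The memory $c_j$ contributes $\tilde O(\varepsilon^6\sigma_j)$. The memory $c_{j-1}$ contributes $\tilde O(\varepsilon^2\sigma_j)$ in $X_j$ and $Y_j$, and $O(\delta)$ in $Z_j$. The dominant entries are therefore as follows.

| type | dominant entries | $\lVert a\rVert$ |
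|---|---|---|
| $X_1$ | amplifier | at least $\lvert\lambda(w_d)\rvert\ge1$ |
| $Y_1$ | $u_2,\dots,u_d$ | $\frac2{75}+o(1)$ |
| $X_j,\ j\ge2$ | $\bar c_{j-1}$ | $(1+o(1))\,\sigma_j$ |
| $Y_j,\ j\ge2$ | $r_j$ | $(1+o(1))\,\varepsilon\sigma_j$ |
| $Z_j$ | $p_j$ | $(1+o(1))\,\varepsilon^2\sigma_j$ |

Since $\frac{17}8(\frac2{75})^2<\frac1{34}$, (9) gives $J(X_j)>J(Y_j)>J(Z_j)$.

By Lemma 7, the set $\operatorname{cl}(\mathcal F(m+e_j))$ is of type $X_1$ for the vector $m+e_j$. Its value is at least
$$J(\mathcal F(m+e_j))+\tfrac1{34}\ \ge\ J(\mathcal F)+\tfrac1{34}\ >\ J(Z_j).$$

Finally, for $\mathcal A=\mathcal O(m+e_j)$ the entry of $s_j$ gives $\|a\|\ge(1-o(1))\varepsilon^{-3}\sigma_{j+1}$. This yields the last inequality. □

### 5.3 The lower bound

An **$m$-call** is a call with fixed set $\mathcal F(m)$ and no deleted bounds that has an iterate of type $X_1$ or $Y_1$.

**Lemma 9.** *Let $m\in\{0,\dots,g-1\}^k$. Under rule (3), every $m$-call directly makes an $(m+e_j)$-call for each $j=1,\dots,k$.*

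*Proof.* By Lemma 6, iterates of the types $X_j,Y_j,Z_j$ have a negative multiplier outside $\mathcal F$, so the call does not stop at them.

At type $X_j$, the set $\mathcal F\cup\mathcal B_s$ is of type $Y_j^-$, so $\mathcal B$ is of type $Y_j$. At type $Y_j$, the set $\mathcal F\cup\mathcal B_s$ is of type $Z_j^-$, so $\mathcal B$ is of type $Z_j$. By Lemma 8, both steps fall under Case 1. In particular, the call reaches type $Z_1$.

At type $Z_j$ we have $\mathcal B_s=\{s_j\}$, and hence $\mathcal B=\operatorname{cl}(\mathcal F(m+e_j))$. By Lemma 8 this trial set is rejected. Since $|\mathcal A\setminus\mathcal F|\ge3$, Case 3 applies, and (3) gives a call with fixed set $\mathcal F(m+e_j)$.

For the vector $m+e_j$, the set $\mathcal B$ is of type $X_1$. By Lemma 6, $\mathcal F(m+e_j)\cup\mathcal S'$ is then of type $Y_1^-$. The first iterate of the new call is thus of type $Y_1$, so it is an $(m+e_j)$-call.

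That call terminates, and by Lemma 7 it returns

$$\mathcal O(m+e_j)=\mathcal F\cup\{s_j\}\cup(\mathcal C\setminus\{c_j\})\cup\{\bar c_j,u_1\}.$$

Outside $\mathcal F$, only $s_j$ has a negative multiplier in this set. If $j<k$, the next set $\mathcal F\cup\mathcal B_s$ is therefore of type $X_{j+1}^-$. The trial set is of type $X_{j+1}$, and Lemma 8 shows that it is accepted. The call goes on to type $Z_{j+1}$, and induction on $j$ completes the proof. □

We can now prove the main result.

**Theorem 10.** *There is a constant $c_0>0$ such that for every sufficiently large $n$ there is a problem (1) of order $n$, with rational data of polynomial encoding length and $\operatorname{cond}(Q)<70$, that has the following property. The HR-Algorithm with rule (3), run in exact arithmetic from $\mathcal S=\mathcal N$ or $\mathcal S=\emptyset$, performs at least*

$$\Big(\frac{c_0\,n}{\ln^2n}\Big)^n$$

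*solves and reaches recursion depth $n-O(n/\ln n)$.*

*Proof.* First consider the core problem with $\mathcal S=\emptyset$. By Lemma 7 the initial call is a $0$-call. By Lemma 9, every word over $\{1,\dots,k\}$ that contains each letter exactly $g-1$ times leads to its own call at depth $k(g-1)$. The number of these words is

$$\frac{(k(g-1))!}{((g-1)!)^k}\ \ge\ \Big(\frac ke\Big)^{k(g-1)} .$$

We have $k(g-1)=n-O(n/\ln n)$ and $\ln(k/e)=\ln n-2\ln\ln n-O(1)$. So the logarithm of this number is at least $n\ln n-2n\ln\ln n-O(n)$. Each call performs a solve, which gives the stated bounds.

To obtain order exactly $n$, first extend $(G,b)$ to order $n-1$ by uncoupled indices with $G_{ii}=1$ and $b_i=\varepsilon$. The bounds on $G$ and $b$ in Lemma 2 remain valid. Then add one last index by setting

$$G'=P^\top\begin{pmatrix}G&0\\0&1\end{pmatrix}P,\qquad P=\begin{pmatrix}I&-\varepsilon\mathbf 1\\0&1\end{pmatrix},\qquad b'=\begin{pmatrix}b\\n^2\end{pmatrix}.$$

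Our problem has $Q=(G')^{-1}$, $q=0$ and bounds $b'$. Since $\|P-I\|\le n^{-1/2}$, Lemma 2 gives $\operatorname{cond}(Q)\le\frac{1089}{16}+o(1)<70$. The entries of $G'$ and $b'$ have $O(k\ln n)$ bits, so $Q$ has polynomial encoding length.

The leading principal block of $G'$ is $G$. As long as the added indices are inactive, the core slacks, the core multipliers and the objective value are unchanged. The added indices then have the slacks $\varepsilon>0$ and $n^2-\varepsilon\mathbf 1^\top G\alpha>0$, because $\|\alpha\|=O(1)$. Hence Lemmas 6–9 remain valid, which settles the start $\mathcal S=\emptyset$.

For $\mathcal S=\mathcal N$, the first iterate is $\mathcal N$. Its multipliers $(\alpha,\alpha_n)$ satisfy

$$\alpha_n=-n^2-\varepsilon\mathbf 1^\top b,\qquad\alpha=-G^{-1}b+\varepsilon\alpha_n\mathbf 1 .$$

They are all negative, since $\|G^{-1}b\|=O(1)$. So $\mathcal B_s=\emptyset$, and $\mathcal B=\operatorname{cl}(\emptyset)$ is of type $X_1$. This step is accepted, because $J(\mathcal B)=O(1)$ and $J(\mathcal N)\ge\frac12\alpha_n^2$. The initial call is again a $0$-call. □

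Theorems 1 and 10 together give the two bounds on $W(n)$ stated in the introduction.

## 6 Comments and Extensions

**Remark 1.** The lower bound does not come from degeneracy. The proof uses finitely many strict inequalities for slacks, multipliers and objective values. The signs it leaves open, on $\mathcal C$, may go either way. The bound therefore holds on an open neighbourhood of the data $(Q,q,b)$, with $Q$ symmetric.

**Remark 2.** Two other natural starting sets for the subproblems do not help. If $\mathcal A_0=\mathcal B_s$, and $\mathcal S'$ is empty or is all of $\mathcal B\setminus(\mathcal F\cup\mathcal B_s)$, then the first iterate of the new call is $\mathcal B$. In Lemma 9 this set is of type $X_1$, so Theorem 10 holds unchanged.

**Remark 3.** All calls counted in Theorem 10 solve the same subproblem, and such repetition is necessary for superexponential growth. Suppose that the answer to each subproblem is stored and reused. There are at most $\binom ni2^{n-i}$ subproblems with $i$ remaining bounds, since every other bound is either fixed or deleted. Each costs at most $(n+2)2^i$ solves of its own. The total is then at most $(n+2)4^n$, at the price of possibly exponential memory.

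**Remark 4.** Theorem 10 is asymptotic, and we have not optimized its constants. Although $Q$ is well conditioned, the entries of $b$ range over many orders of magnitude. We make no claim about floating point runs with a fixed tolerance.

## 7 Conclusion

With the subproblem rule of its authors, the feasible active set method of [6] needs $n^{n-o(n)}$ solves in the worst case, already for condition numbers below $70$. No admissible rule can make it exceed $O((3/2)^nn!)$ solves. The recursion that guarantees convergence can thus cost far more than trying every active set. Our lower bound does not cover other choices of $\mathcal A_0$, nor the variant in [6, Remark 5] that leaves a subproblem at the first improvement. We do not know whether one of these admits a bound $2^{O(n)}$ without storing solutions.

## References

[1] F. E. Curtis, Z. Han, and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60(2):311–341, 2015.

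[2] J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49(1):138–169, 2020.

[3] Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

[4] Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17:335–344, 1979.

[5] R. Gu and B. Gao. A random active set method for strictly convex quadratic problem with simple bounds. arXiv:2111.13941, 2021.

[6] P. Hungerländer and F. Rendl. A feasible active set method for strictly convex quadratic problems with simple bounds. *SIAM Journal on Optimization*, 25(3):1633–1659, 2015. Numbering refers to the version of May 22, 2015.

[7] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

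[8] K. Kunisch and F. Rendl. An infeasible active set method for quadratic problems with simple bounds. *SIAM Journal on Optimization*, 14(1):35–52, 2003.

[9] W. D. Morris, Jr. Randomized pivot algorithms for P-matrix linear complementarity problems. *Mathematical Programming*, 92:285–296, 2002.

[10] K. G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7:61–73, 1978.

## A Appendix: Box constraints

The appendix of [6] extends the method to constraints $\ell\le x\le b$. Each variable is then free, at its lower bound or at its upper bound, and the feasibility loop adds violated bounds of both kinds. Case 2 deletes one of the $2n$ bounds and ends the call. Case 3 fixes a nonempty set of active bounds for which the current point is not optimal. The objective again decreases strictly within each call, and each call returns an optimal solution [6, Theorem 12].

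**Theorem 11.** *For all admissible choices, the box-constrained algorithm needs at most $2^{O(n)}n!$ solves. If rule (3) is applied to both kinds of bounds, the lower bound of Theorem 10 holds for it as well, from the empty set or from the set of all upper bounds.*

*Proof.* A call performs at most $(n+2)3^n$ solves of its own. As in Theorem 1, it uses Case 2 at most once and never fixes the same bounds twice in Case 3. A call is therefore determined by three pieces of information about its path from the initial call:

- the sequence of disjoint nonempty sets of fixed variables, which is described by a permutation with cut positions and so has at most $2^nn!$ possibilities;
- the bound at which each of these variables is fixed, with at most $2^n$ possibilities;
- the order of Cases 2 and 3 along the path, which is a binary word of length at most $3n$.

Multiplying these counts proves the upper bound.

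For the lower bound, take the problem of Theorem 10. All its solutions of (2) satisfy $\|x\|=O(n^2)$. With $\ell=-n^3\mathbf 1$, no lower bound ever becomes active, and the run is that of the one-sided algorithm. □
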